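# On the Exponential Convergence of Finite-Memory Markovian Traffic Assignment in the Restricted Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Markovian traffic assignment draws the random costs at a node afresh at every visit. Users can therefore gain by cycling, and the assignment may fail to exist. If observed costs stay fixed, this artefact disappears, but route choice becomes the shortest path problem with recourse, which is PSPACE-hard in general.

We connect the two by Markovian models in which a draw stays valid for $L$ steps. We assume independent draws at the nodes, bounded persistent delays, one-time taste shocks with exponential tails, and a positive margin in the expected cost of each step. On every directed network, the expected cost with memory $L$ is then within a relative error $Ce^{-cL}$ of the cost with unlimited memory. The constants, although far from practical, depend only on the ratio $\kappa$ of noise to margin.

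For fixed $\kappa$, bounded degrees and a bounded number of cost scenarios per node, this gives a deterministic fully polynomial approximation scheme for the recourse problem on cyclic networks, directed or undirected. Exact solution remains NP-hard in this class. The congested equilibria also converge when link cost functions are continuous and strictly increasing. We show that convergence cannot be faster than exponential, and that neither the margin nor the bound on $\kappa$ can simply be dropped.

**Keywords:** Markovian traffic equilibrium, shortest path with recourse, Canadian traveller problem, convergence analysis, approximation scheme

## 1 Introduction

Markovian models describe a trip as a sequence of link choices, each made after observing the random costs at the current node (Bell, 1995; Akamatsu, 1996; Baillon and Cominetti, 2008; Fosgerau et al., 2013). They need no route sets, but they can assign large or infinite flows to cycles. Arıkan and Ahipaşaoğlu (2017) proposed to deal with this by restricting the parameters so that the expected instantaneous disutility at each node is nonnegative. Later work has studied constrained path sets (Oyama and Hato, 2019), solvability of the recursion (Mai and Frejinger, 2022) and perturbed utility models (Yao and Zhang, 2026).

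The difficulty comes from the Markovian assumption itself. A user who dislikes the costs at a node can drive around the block and receive new ones. This raises three questions.

1. How far is the assignment from one in which costs are never redrawn?
2. How much history must the state contain to close the gap?
3. Can the model without redrawing be solved efficiently on a cyclic network?

The same questions arise in adaptive routing, where redrawing is called *reset*. With reset, the problem is polynomially solvable (Provan, 2003), and there is an equilibrium theory (Unnikrishnan and Waller, 2009; Rambha et al., 2018). Without reset, it is the recourse problem of Polychronopoulos and Tsitsiklis (1996), or the stochastic Canadian traveller problem of Papadimitriou and Yannakakis (1991). Polynomial algorithms are known for acyclic networks and for certain networks of disjoint paths (Nikolova and Karger, 2008). Fried et al. (2013) proved PSPACE-completeness, allowing zero costs and blocked links, and asked for approximation algorithms.

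The construction closest to ours is that of Rambha et al. (2018), who expand the network to exclude short cycles. To our knowledge, neither an exponential bound on the effect of memory nor a fully polynomial approximation scheme was known for cyclic networks of general topology.

To illustrate, consider a one-way ring of $n$ unit cost links. Each node has an exit to the destination that costs 1 or 5 with equal probability. A Markovian user circles until she sees a cheap exit, and pays 2 on average. If costs stay fixed, she gives up after seeing all exits, and pays $2+2^{1-n}$.

The gap on the ring is exponentially small. In a general network, however, a user might return to a hub many times to search among alternatives, each of which contains further hubs. A single remembered cost could then have a large effect. The main step of this paper is to bound this effect independently of the network.

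Under Assumptions A1 and A2 below, our contributions are as follows.

(a) With unlimited memory, the expected number of returns to any node is bounded by a function of $\kappa$ alone (Proposition 1).

(b) The model with memory $L$ converges exponentially to the model with unlimited memory, uniformly over networks (Theorem 1).

(c) For fixed $\kappa$, bounded out-degree and a bounded number of scenarios per node, the problem without reset has a fully polynomial approximation scheme in the restricted parameter space (Corollary 1).

(d) The convergence extends to traffic equilibrium (Theorem 2).

Section 2 defines the models, and Section 3 bounds the number of returns. Section 4 gives the convergence theorem and the algorithm. Section 5 shows why restrictions are needed. Section 6 treats congestion, and Section 7 concludes.

## 2 Stochastic Network Loading with Memory

### 2.1 Choice Model

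Consider a directed network with $n$ nodes and no self-loops, in which the destination $d$ is reachable from every node. Link $(i,j)$ has deterministic cost $t_{ij}>0$.

A *draw* at node $i\ne d$ consists of a vector of taste shocks $(\epsilon_{ij})_j$ and an independent *mark* $\xi_i$, which takes finitely many values. Their laws may depend on $i$, and the shocks within a vector may be dependent. Distinct draws are independent.

Let $X_0=o,X_1,\dots,X_T=d$ be the route. In *model $L$*, where $L\in\{1,2,\dots,\infty\}$, a draw made at step $k$ is valid during steps $k,\dots,k+L-1$. If $X_k=i$ has no valid draw, a new one is made and shown to the user. She then chooses a link $(i,j)$ and pays

$$
t_{ij}+u_{ij}-\epsilon_{ij}\,\mathbf 1\{\text{the draw at } i \text{ is new}\}.
$$

The *delay* $u_{ij}$ is a given function of the valid marks at $i$ and $j$, and of which is older. Node $j$ may have no valid mark. Thus delays persist, whereas a taste shock is collected once per draw.

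A policy may use the whole history and private randomization, and must satisfy $\mathbb E T<\infty$. Let $w_L(o)$ be the infimum of the expected cost. Three special cases are of interest.

- With $L=1$ and no delays, this is the usual Markovian choice model.
- With $L=\infty$, no shocks and $u_{ij}$ determined by $\xi_i$, it is the directed recourse problem without reset.
- For two-way roads with independent costs, let $\xi_i$ contain a sample for each road at $i$, and read the delay of a road from its older endpoint mark. With $L=\infty$ and no shocks, this is the undirected Canadian traveller problem with finite costs.

### 2.2 Assumptions

Let $Y_i=\max_j|\epsilon_{ij}|$. We assume the following for some $\sigma\ge\delta>0$, and set $\kappa=\sigma/\delta$.

**A1.** There are numbers $y_i$ with $y_d=0$ such that, for all $i\neq d$,

$$
\min_j\{t_{ij}+y_j\}\ge y_i+\delta,\qquad
\mathbb E\min_j\{t_{ij}+y_j-\epsilon_{ij}\}\ge y_i+\delta .
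$$

**A2.** All delays lie in $[0,\sigma]$, and $\mathbb E\exp(Y_i/\sigma)\le2$.

For $y=0$, A1 is the restricted parameter space of Arıkan and Ahipaşaoğlu (2017) with a margin $\delta$. For zero-mean shocks, A1 holds whenever the Markovian equations without delays have a finite solution at costs $t-\delta$: take $y$ to be that solution and apply Jensen's inequality. A2 allows Gumbel, normal and exponential shocks. No upper bound on $t_{ij}$ is needed.

Replace $t_{ij}$ by $t_{ij}+y_j-y_i$ and divide all costs by $\delta$. This subtracts $y_o$ from the cost of every route and rescales it. **In the lemmas, propositions and proofs of Sections 2–4, we therefore take $y=0$, $\delta=1$ and $\sigma=\kappa\geq 1$.**

### 2.3 Basic Properties

Let $\mathcal F_k$ be the history on arrival at $X_k$, before any draw there. Write $k^\circ$ for the time of the first visit to $X_k$, and call $a_k=k-k^\circ$ the *age* of step $k$. Steps $k\ge T$ are idle: they have zero cost and $k^\circ=k$. Let $O_L$ be the number of steps of age at least $L$.

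**P1.** Every step $k<T$ has expected cost at least 1 given $\mathcal F_k$. Hence the expected cost of a policy is at least $\mathbb ET$.

Each model has finitely many states, and its finite, nonnegative value function satisfies the Bellman equation. By P1, a policy that is greedy for this function has $\mathbb ET<\infty$ and is optimal.

**Lemma 1.** *A policy for either of the models $L$ and $\infty$ can be carried out in the other with the same route distribution. Its expected cost changes by at most $3\sigma\,\mathbb EO_L$.*

*Proof.* Use the actual draws at first visits. Ignore later draws, or simulate them privately, as required. Step $k$ has the same cost in both models if $a_k,a_{k+1}<L$. Thus the delays differ on at most $2O_L$ steps. There are at most $O_L$ repeated draws, and each contributes a shock of conditional expected size at most $\mathbb EY_i\le\sigma$. ∎

For the analysis of model $\infty$, we also allow a node other than $d$ to be *spoiled*. A spoiled node has no mark and receives no draws. Links leaving it have delay $2\sigma$. Links entering it from an unspoiled node have delay $\sigma$.

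A state $s$ consists of the current node, the set of spoiled nodes and the ordered list of marks. Let $W(s)$ be its value.

**Lemma 2.** *Let states $s,s'$ have the same current node and agree outside a node set $S$, with $d\notin S$.*

*(i) $W(s')\le W(s)+6\sigma\,\mathbb E_s\#\{k:X_k\in S\}$, where the expectation refers to an optimal policy from $s$.*

*(ii) If all nodes of $S$ are spoiled in $s$, then $W(s')\le W(s)$.*

*Proof.* Starting in $s'$, imitate the optimal policy from $s$. Use the actual draws outside $S$ and private draws inside $S$. The route is then independent of the actual draws in $S$.

Only steps that enter or leave $S$ can have different costs. Each visit to $S$ accounts for at most two delay differences of size at most $2\sigma$, and two shocks of expected size at most $\sigma$. This proves (i).

In case (ii), steps leaving $S$ are charged $t_{ij}+2\sigma$ in $s$, which is at least their actual expected cost. Other steps entering $S$ are charged the largest possible delay. ∎

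Let $Q(s,\epsilon,\xi)$ be the optimal remaining cost after the draw in state $s$, and put $D=Q(s,\epsilon,\xi)-W(s)$. Put $D=0$ if there is no draw. The Bellman equation gives the following pathwise property.

**P2.** The variable $D$ has mean zero. For every outcome of the draw and every choice of link,

$$
\text{cost of the step}+W(\text{next state})\ge W(s)+D,
$$

with equality for a greedy choice.

This inequality underlies martingale duality in stochastic control (Rogers, 2007; Brown et al., 2010). We will apply it to routes shortened with hindsight.

We say that $Z$ has *scale* $b$ if $\mathbb E e^{|Z|/b}\le2$. Scales are subadditive by convexity. Expanding the exponential series gives:

**P3.** If $Z$ has mean zero and scale $b$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2b^2}$ for $|\lambda|\le1/b$.

For martingale differences, scales and P3 are understood conditionally on the past.

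## 3 Returns under Unlimited Memory

In this section $L=\infty$, and the user follows a fixed stationary greedy policy from an arbitrary state $s$. First visits and ages are counted from the start of this route, also for nodes that already have a mark.

Step $k$ *crosses* time $m$ if $k^\circ<m\le k$. Let $B_m(x)$ be the number of steps of age at least $x$ that cross $m$, and put $B_m=B_m(0)$. Define

$$
\rho(x)=\max_{s,m}\mathbb E_sB_m(x),\qquad R=\rho(0).
$$

There are fewer than $n$ draws, and $W$ strictly decreases at each step without a draw. Hence $T$ is bounded on a given network. The maxima are therefore attained, and $\rho(x)=0$ for large $x$.

The expected number of visits to the initial node is at most $1+R$. By Lemma 2, changing its mark changes the value by at most $6\sigma(1+R)$. The shocks change $Q$ by at most $Y_i$. Therefore

$$
|D|\le 6\sigma(1+R)+\sigma+Y_i. \tag{1}
$$

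Our goal is to bound $R$ in terms of $\sigma$.

### 3.1 Shortcuts

Fix an integer $q\ge30\sigma^2$. Put $r_0=q^2$, $r_{j+1}=r_j^4$ and $\ell=r_q$. All intervals below are intervals of integers. The time covered by long loops before $m$ is

$$
\Lambda_m=\Big|\bigcup_{k<m,\ a_k\ge\ell}[k^\circ,k]\Big|.
$$

A *shortcut* is a set $K\subseteq[0,m)$ obtained by deleting disjoint nonempty intervals $[k^\circ,k)$ with $k<m$. The kept steps form a walk from $X_0$ to $X_m$.

A kept step $k$ is *$r$-bad* if $a_k\ge r$ or $k^\circ\notin K$. The right end $k$ of a deleted interval is kept, since it is not a first visit, and it is bad. Define the gain of the shortcut by

$$
g_r(K)=m-|K|-5\sigma\,\#\{r\text{-bad steps}\}.
$$

Let $\mathcal K_r$ be the family of all subsets of $[0,m)$ whose complement is a union of intervals of length at least $r^4$.

**Lemma 3.** *For $r\ge2$ we have $|\mathcal K_r|\le\exp(8m/r^3)$. For every route, there are $r\in\{r_0,\dots,r_{q-1}\}$ and a shortcut $K\in\mathcal K_r$ with*

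$$
g_r(K)\ge\frac{\Lambda_m}{12\sigma}-\frac{6\sigma m}{q}.
$$

*Proof.* If $m<r^4$, the family has one member. Otherwise, divide $[0,m)$ into at most $2m/r^4$ blocks of length at most $r^4$. A member of $\mathcal K_r$ meets each block in an interval, possibly empty. This leaves at most $r^8$ choices per block and proves the count.

Choose $r=r_j$ such that at most $m/q$ steps have age in $[r,r^4)$. Call a step *long* if its age is at least $r^4$, and let $b$ be the number of long steps. A shortcut that deletes $J$ intervals of length at least $r^4$ has $J\le m/r^4$. It has at most $m/q+rJ$ bad steps that are not long, because a bad step of age below $r$ is among the $r$ steps following a deleted interval.

We construct two such shortcuts. For the first, scan the route backwards. On meeting a long step $k$, keep it, delete $[k^\circ,k)$ and continue from $k^\circ-1$. Exactly $J$ long steps are kept. Since each deleted interval starts with a step of age zero, at least $b$ steps are deleted.

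For the second, take a minimal subfamily of the intervals defining $\Lambda_m$ with the same union, and order it from left to right. The odd members are pairwise disjoint, and so are the even members. One of the two classes gives a shortcut that deletes at least $\Lambda_m/2-J$ steps. It keeps at most $b$ long steps.

The better of the two shortcuts has gain at least

$$
\max\{b,\ \Lambda_m/2-5\sigma b\}-\frac{5\sigma m}{q}-\frac{5\sigma(r+1)m}{r^4}
\ \ge\ \frac{\Lambda_m}{12\sigma}-\frac{6\sigma m}{q}. \qquad∎
$$

Given a route and a set $K$, a *companion* user starts in the same state and repeats only the steps in $K$. At step $k\in K$, she spoils $X_k$ on arrival if $k^\circ\notin K$. If $k=k^\circ$, she receives the same draw as the original user, if there is one. She needs no other draws.

We say that $K$ *fits up to $k$* if its steps before $k$ form a walk from $X_0$ to $X_k$. For fixed $K$, this event and the companion's state on it are $\mathcal F_k$-measurable.

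Let $M_m=\sum_{k<m}D_k$ be the martingale of P2 along the original route.

**Lemma 4.** *For every initial state and every $m\geq1$,*

$$
\frac{\Lambda_m}{12\sigma}\le M_m+6\sigma\,\mathbb E[B_m\mid\mathcal F_m]+e_m, \tag{2}
$$

*where $e_m=2\sigma+23\sigma^2m/q+\Xi_m$ and $\Xi_m\ge0$ satisfies $\Pr(\Xi_m>z)\le qe^{-z/\ell}$ for $z\geq 0$.*

*Proof.* Fix $r\in\{r_0,\dots,r_{q-1}\}$ and $K\in\mathcal K_r$. Consider an auxiliary decision problem that starts in $s$ and lasts $|K|$ steps, with the following rules.

- The user may spoil a node on arrival.
- Each node is automatically spoiled $r$ steps after her first visit.
- At the end, all nodes she has left are spoiled, and she pays $W$ of the resulting state.

By Lemma 2(ii) and backward induction, the value of this problem is at least $W(s)$.

A newly drawn mark affects at most $r$ delays, each by at most $\sigma$, and does not affect the terminal cost. Let $\widetilde D$ be the optimal auxiliary cost after a draw, minus its mean. Then $|\widetilde D|\le\sigma r+\sigma+Y_i$, so $\widetilde D$ has scale $3\sigma r$. This bound does not involve $R$.

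Run the companion in the auxiliary problem. Let $S_K$ be the sum of the following terms over the steps $k<m$ at which the original user has a draw.

- For $k\in K$, take the companion's $\widetilde D_k$ if $K$ fits up to $k$, and zero otherwise.
- For $k\notin K$ and $X_k=i$, take $\zeta_k=\min_j(t_{ij}-\epsilon_{ij})-\mathbb E\min_j(t_{ij}-\epsilon_{ij})$.

Since $|\zeta_k|\le Y_i+\sigma$, all terms are martingale differences of scale $3\sigma r$. Apply P3 with $\lambda=r^{-5/2}$, together with the count in Lemma 3:

$$
\mathbb E\sum_{K\in\mathcal K_r}e^{-\lambda S_K}\le \exp(17\sigma^2m/r^3)\le\exp(17\lambda\sigma^2m/q).
$$

Since $\lambda\ge1/\ell$, the variable $\Xi_m=(\max_{r,K}(-S_K)-17\sigma^2m/q)^+$ has the stated tail.

Now take the pair $(r,K)$ that Lemma 3 provides for the realized route. Let $P$ be the cost of the first $m$ original steps and $\widetilde P$ the companion's travel cost. Let $s_m$ and $\tilde s$ be the two final states. By P2 and its auxiliary counterpart,

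$$
P+W(s_m)=W(s)+M_m,\qquad
\widetilde P+W(\tilde s)\ge W(s)+\sum_{k\in K}\widetilde D_k .
$$

The final states agree outside the nodes left before time $m$. Hence Lemma 2 gives

$$
W(\tilde s)\le W(s_m)+6\sigma\,\mathbb E[B_m\mid\mathcal F_m].
$$

A deleted step costs at least $1+\zeta_k$, where $\zeta_k=0$ if there is no draw. A kept step costs the companion at most $2\sigma$ more than the original user. If neither this step nor the next kept step is bad, the two steps are consecutive. Their nodes then have the same status and the same order of marks for both users, so the costs are equal. Allowing for the last step, we obtain

$$
P-\widetilde P\ge g_r(K)-2\sigma+\sum_{k\notin K}\zeta_k .
$$

Together, these relations give $g_r(K)\le M_m-S_K+6\sigma\,\mathbb E[B_m\mid\mathcal F_m]+2\sigma$. Lemma 3 now yields (2). ∎

### 3.2 A Uniform Bound

If $R$ were large, (2) would force loops much longer than $R$ to be rare. We could then cut the route at a time that few steps cross, and (2) would show that loops of length comparable to $R$ are rare as well. The following proof makes this precise.

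**Proposition 1.** *There is a constant $R_0$, depending only on $\sigma$, such that $R\le R_0$ on every network.*

*Proof.* Put $\eta=30\sigma^2/q\le1$. We choose $q$ at the end. The constants $C_1,C_2,C_3\ge1$ below depend on $\sigma$ but not on $q$.

Suppose that $R\ge q^2\ell$. Then $\ell\le\eta R$. For an event $H$ of probability $p>0$, integrating the tail in Lemma 4 gives $\mathbb E[\Xi_m;H]\le p\ell(1+\log(q/p))$. Consequently,

$$
\mathbb E[e_m;H]\le\eta p\,\big(m+R\log(1/p)\big)\qquad\text{for } m\ge R. \tag{3}
$$

*Step 1: fluctuations of the martingale.* Let $M_m^*=\max_{k\le m}|M_k|$ and $h=\lceil R/\eta\rceil\le R^2$. The left side of (2) is nonnegative and $\mathbb EM_h=0$. Thus, from every state,

$$
\mathbb E|M_h|=2\,\mathbb EM_h^-\le2(6\sigma R+\eta h)\le16\sigma R .
$$

We use the stopping argument of John and Nirenberg (1961). Let $\nu$ be the first time at which $|M_\nu|>1600\sigma R$. Doob's inequality gives $\Pr(\nu\le h)\le1/100$. On this event, (1) gives $|M_\nu|\le1613\sigma R+Y^*$, where $Y^*$ is the largest shock size in the first $h$ steps.

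Put $\lambda=1/(10^4\sigma R)$. Since $\mathbb Ee^{Y^*/\sigma}\le2h$, the Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E[e^{\lambda|M_\nu|};\nu\le h]\le \tfrac1{10}e^{0.17}(2h)^{\lambda\sigma}\le\tfrac14 .
$$

The number $\Gamma=\max_s\mathbb E_se^{\lambda M_h^*}$ is finite by (1) and A2. Restarting at $\nu$ gives $\Gamma\le e^{0.16}+\Gamma/4$, so $\Gamma\le2$. Restarting every $h$ steps gives $\mathbb Ee^{\lambda M_m^*}\le2^{1+\eta m/R}$. Jensen's inequality, conditional on $H$, now yields

$$
\mathbb E[M_m^*;H]\le10^4\sigma p\,\big(R+\eta m+R\log(1/p)\big). \tag{4}
$$

*Step 2: averaging over cuts.* We claim that, for every initial state, integer $x\ge R$ and $H\in\mathcal F_{2x}$,

$$
\mathbb E[\Lambda_{2x};H]\le C_1\Big\{\rho(x)+p\big(\sqrt\eta\,x+R+R\log(1/p)\big)\Big\}, \tag{5}
$$

$$
\mathbb E\Lambda_{2x}\le C_1\{\rho(x)+\sqrt\eta\,x\}. \tag{6}
$$

Let $N=\lceil\eta^{-1/2}\rceil$ and $\bar m=(N+2)x$, so that $\eta\bar m\le4\sqrt\eta\,x$. Put

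$$
\Theta=\max_{2x\le m\le\bar m}\big(\mathbb E[M_m+e_m;H]\big)^++6\sigma\big(\rho(x)+\ell p\big).
$$

A step of age below $x$ that crosses $m$ lies in $[m,m+x)$. Hence

$$
B_m\le B_m(x)+\ell+\#\{k\in[m,m+x):a_k\ge\ell\}. \tag{7}
$$

Integrate (2) over $H$ at $m=\bar m$, bounding the last term of (7) by $x$. This gives

$$
\mathbb E[\Lambda_{\bar m};H]\le12\sigma(\Theta+6\sigma xp).
$$

For $m=2x,3x,\dots,(N+1)x$, the last terms of (7) sum to at most $\Lambda_{\bar m}$. Averaging (2) over these times, and using $\Lambda_m\ge\Lambda_{2x}$, gives

$$
\mathbb E[\Lambda_{2x};H]\le12\sigma\Big(\Theta+\frac{6\sigma}{N}\,\mathbb E[\Lambda_{\bar m};H]\Big).
$$

Combining the last two displays with (3) and (4) proves (5). If $H$ is the whole space, we use $\mathbb EM_m=0$ instead of (4) and obtain (6).

We can apply these bounds around any time $m$ by restarting at $m_0=\max(0,m-x)$. A step of age below $x$ that crosses $m$ lies in $[m_0,m_0+2x)$, and so does the first visit to its node. Its age is therefore unchanged by the restart. Since $p\log(1/p)$ is concave, (5) remains valid after averaging over $\mathcal F_{m_0}$.

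*Step 3: an exponential tail at scale $R$.* Choose $C_2$ such that $C_1(3+\log(4C_2))/C_2\le1/4$, and require $2C_1\sqrt\eta\le1/4$. Let the integer $v\ge0$ maximize $e^{v/(C_2R)}\rho(v)$, and put $z=v/(C_2R)$. Maximality gives

$$
\rho(v)\ge Re^{-z},\qquad \rho(2v)\le e^{-z}\rho(v).
$$

Suppose that $z\ge1$, so that $v\ge R\ge\ell$. Take a state and a time $m$ that attain $\rho(v)$. Let $H$ be the event that some step of age in $[v,2v)$ crosses $m$. There are at most $2v$ such steps, so $2vp\ge\rho(v)-\rho(2v)\ge\rho(v)/2$. It follows that

$$
\rho(2v)\le4e^{-z}vp,\qquad \log(1/p)\le\log(4C_2)+2z .
$$

Apply (5) around $m$ with $x=2v$. On $H$, the restarted route has $\Lambda_{2x}\ge v$. Dividing by $vp$ gives

$$
1\le C_1\Big(4e^{-z}+2\sqrt\eta+\frac{3+\log(4C_2)}{C_2}\Big)\le4C_1e^{-z}+\frac12 .
$$

Thus $e^z\le8C_1$, which also holds if $z<1$. By the choice of $v$,

$$
\rho(x)\le8C_1R\,e^{-x/(C_2R)}\qquad\text{for all integers }x\ge0. \tag{8}
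$$

*Step 4: contradiction.* By (8), we can choose $C_3$ such that $x=\lceil C_3R\rceil$ satisfies $(1+C_1)\rho(x)\le R/4$. Take a state and a time that attain $R$. Split the crossing steps into those with age below $\ell$, in $[\ell,x)$, and at least $x$. Applying (6) to the middle class gives

$$
R\le\ell+(1+C_1)\rho(x)+C_1\sqrt\eta\,x
\le\Big(\eta+\tfrac14+C_1(C_3+1)\sqrt\eta\Big)R .
$$

This is impossible once $q$ is large enough in terms of $\sigma$. For that $q$, we conclude that $R<q^2\ell$. ∎

## 4 Convergence and Solution Algorithm

By (1) and Proposition 1, the variable $D$ has a scale depending only on $\sigma$, in every state. We use this to show that long loops are wasteful under any policy, even when they earn new draws.

**Proposition 2.** *There are $L_0,c,C>0$, depending only on $\sigma$, with the following property. For $L\ge L_0$, every policy from $o$ in model $L$ or model $\infty$ has expected cost at least*

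$$
w_\infty(o)+\frac{\mathbb EO_L}{48\sigma}-Ce^{-cL}\,\mathbb ET .
$$

*Proof.* Let $\beta\ge3\sigma$ be a common scale for $D$, and put $\lambda=1/(400\sigma\beta^2)$. Choose a new $q$, with its associated $\ell$, such that

$$
\frac{6\sigma}{q}\le\frac1{48\sigma},\qquad\frac8q\le\frac{\lambda}{200\sigma}.
$$

Put $L_0=480\sigma^2\ell$.

*Shortening the route.* Merge overlapping intervals $[k^\circ,k]$ with $a_k\ge\ell$ into disjoint *clusters*. Call a cluster *large* if it has at least $L$ steps. All steps of age at least $L$ lie in large clusters.

Apply Lemma 3 to each large cluster $I$, counting first visits from the start of $I$. The intervals that form $I$ are unchanged by this, so $\Lambda=|I|$. Select the shortcut by a fixed rule that depends only on the node sequence in $I$. Keep all steps outside large clusters, and let $K$ be the resulting set.

Call a kept step *bad* if it is bad for the shortcut of its cluster, is among the first $\ell$ steps of a large cluster, or is among the $\ell$ steps following one. Every other kept step $k$ has $k^\circ\in K$ and $a_k<L$, and is not preceded by a deleted step. To see this, note that a step of age at least $\ell$ lies in the same cluster as its first visit, while the two buffers handle smaller ages.

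Run the companion for $K$ in model $\infty$. As in Lemma 4, a kept step costs the same for both users unless it or the next kept step is bad. The companion's extra cost on a step is at most $2\sigma$, plus $Y_i$ if the original user has a repeated draw there. A kept step with a repeated draw is bad.

Define $G_k=0$ at steps without a draw. At a step with a draw at node $i$, define

$$
G_k=\begin{cases}
\zeta_k,&\text{if $k$ is deleted},\\
\text{the companion's }D_k,&\text{if $k$ is a kept first visit},\\
\mathbb EY_i-Y_i,&\text{if $k$ is a kept step with a repeated draw}.
\end{cases}
$$

Sum P2 along the companion's route, noting that spoiling cannot decrease $W$. Each bad step is charged at most $5\sigma$, and the buffers add at most $2\ell$ bad steps per large cluster. Lemma 3 gives

$$
\begin{aligned}
\text{cost}&\ge w_\infty(o)+\sum_{I\text{ large}}\Big(\frac{|I|}{12\sigma}-\frac{6\sigma|I|}{q}-10\sigma\ell\Big)+\sum_{k<T}G_k\\
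&\ge w_\infty(o)+\sum_{I\text{ large}}\frac{|I|}{24\sigma}+\sum_{k<T}G_k .
\end{aligned}\tag{9}
$$

*Accounting for hindsight.* The $G_k$ need not be martingale differences, because $K$ depends on the future. Let $K^{(k)}$ be the result of applying our construction to steps $0,\dots,k-1$ only. Let $G_k^*$ be the term computed from $K^{(k)}\cup\{k\}$. These are martingale differences of scale $\beta$. Since $\mathbb ET<\infty$, we have $\mathbb E\sum_{k<T}G_k^*=0$.

Suppose that $k$ lies outside the large clusters, or is the first step of one. Then every large cluster that meets $[0,k)$ is already complete, and hence $K\cap[0,k)=K^{(k)}$. In particular, $G_k=G_k^*$ outside large clusters.

Fix an interval $[a,a+m)$ and a set $U$ in the translate of $\mathcal K_{r_0}$ to this interval. Let $S_{a,m,U}$ be the sum of $G_k-G_k^*$ over the interval, where $G_k$ is now computed from $K^{(a)}\cup U$. At a kept step where this set does not fit, take $G_k=0$. The summands are martingale differences of scale $2\beta$. Put

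$$
Z_{a,m}=\Big(\max_U(-S_{a,m,U})-\frac{m}{48\sigma}\Big)^+ .
$$

Using $x^+\le e^{\lambda x}/\lambda$, P3 and the count in Lemma 3, we obtain

$$
\mathbb E[Z_{a,m}\mid\mathcal F_a]\le\frac1\lambda\exp\Big(\frac{8m}q+4\beta^2\lambda^2m-\frac{\lambda m}{48\sigma}\Big)\le\frac1\lambda e^{-\lambda m/(200\sigma)} .
$$

For each large cluster, the actual sum of $G_k-G_k^*$ is one of the $S_{a,m,U}$, with $a<T$ and $m\ge L$. Therefore (9) implies

$$
\text{cost}\ge w_\infty(o)+\frac{O_L}{48\sigma}+\sum_{k<T}G_k^*-\sum_{a<T}\sum_{m\ge L}Z_{a,m}.
$$

Taking expectations proves the claim with $c=\lambda/(200\sigma)$. ∎

We now state the main result in the original units.

**Theorem 1.** *Assume A1 and A2. There are $c,C>0$, depending only on $\kappa$, such that the following hold for every network, origin $o$ and finite $L\ge1$, with*

$$
\mathcal E_L=Ce^{-cL}\big(w_\infty(o)-y_o\big).
$$

*(i) $|w_L(o)-w_\infty(o)|\le\mathcal E_L$.*

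*(ii) Every optimal policy of model $L$ or model $\infty$ satisfies $\delta\,\mathbb EO_L\le\mathcal E_L$.*

*(iii) Every optimal policy of model $L$ can be carried out in model $\infty$, with the same route distribution and expected cost at most $w_\infty(o)+\mathcal E_L$.*

*Proof.* We use the normalized units and omit $o$. For an optimal policy of model $\infty$, Proposition 2 and P1 give $\mathbb EO_L\le48\sigma Ce^{-cL}w_\infty$ when $L\ge L_0$. Lemma 1 then yields

$$
w_L\le(1+144\sigma^2Ce^{-cL})\,w_\infty .
$$

Since $O_L\le T$, Lemma 1 also gives $w_L\le4\sigma w_\infty$ for every $L$.

An optimal policy of model $L$ has $\mathbb ET\le w_L\le4\sigma w_\infty$. For $L\geq L_0$, Proposition 2 gives

$$
w_\infty+\frac{\mathbb EO_L}{48\sigma}\le w_L+4\sigma Ce^{-cL}w_\infty .
$$

After enlarging $C$, these bounds prove (i) and (ii), and Lemma 1 proves (iii). For $L<L_0$, all the quantities concerned are at most a constant times $w_\infty$, so a further increase of $C$ covers this case. ∎

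The theorem leads to the following algorithm.

**Algorithm 1: Network loading without reset.** The input is a network satisfying A1 with $y=0$ and A2, and an accuracy $\gamma\in(0,1)$.

1. Take the smallest $L\ge1$ with $Ce^{-cL}\le\gamma$.
2. Form the states of model $L$. Each consists of the current node and the preceding $L-1$ steps, or all preceding steps if there are fewer, with the marks drawn at those steps.
3. Solve the Bellman equation on these states.
4. Return $w_L(o)$, the greedy policy and its link flows. To carry out the policy without reset, simulate repeated draws privately.

**Corollary 1.** *Fix $\kappa$, and assume A1 with $y=0$ and A2. Suppose that the data are rational, out-degrees are at most $\Delta$, and each draw has at most $b$ explicitly listed outcomes. Algorithm 1 deterministically computes $w_\infty(o)$ within relative error $\gamma$, and a policy of expected cost at most $(1+\gamma)w_\infty(o)$. Its running time is*

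$$
\operatorname{poly}(\text{input size})\cdot(2\Delta b)^{O_\kappa(\log(2/\gamma))}.
$$

*It is thus a polynomial approximation scheme, and a fully polynomial one when $\Delta$ and $b$ are bounded.*

*Proof.* There are at most $nL(\Delta(b+1))^L$ states. By P1, model $L$ is a finite stochastic shortest path problem in which every improper policy has infinite cost. Such problems are solved by linear programming (see Bertsekas and Tsitsiklis, 1991, for the Bellman characterization). The link flows follow from a linear system. Theorem 1 gives the accuracy. ∎

Without shocks, the assumptions only require that every link cost is at least $\delta$ and varies over a range of at most $\kappa\delta$. The corollary therefore covers both the directed and the undirected recourse problem under this condition.

## 5 Why the Parameter Space Must Be Restricted

Some existence condition stronger than positive mean cycle costs is needed. Take three mutually adjacent nodes, each linked to $d$, with unit costs and independent zero-mean Gumbel shocks of dispersion $\theta<\log2$. Choosing the better of the two other nodes costs $1-(\log2)/\theta<0$ per step, so $w_1=-\infty$. This agrees with the known spectral condition for the logit model (Akamatsu, 1996). It also shows that the criterion in Theorem 1 of Arıkan and Ahipaşaoğlu (2017) is not sufficient in general. We have not used that criterion.

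**Proposition 3.**

*(i) Suppose that a network without delays satisfies A2 and has $w_1(o)=-\infty$. For every finite $L$, there is a network with the same local costs and shock laws in which $w_L=-\infty$ and $w_\infty$ is finite.*

*(ii) With $\kappa=4$, there is for every $L\ge2$ a network with $w_L=2$ and $w_\infty=2+2^{1-L}$.*

*(iii) Computing $w_\infty$ exactly is NP-hard with no shocks, $\kappa=4$, out-degree at most four and two outcomes per draw.*

*(iv) If $\kappa$ and the degrees are unrestricted, approximating $w_\infty$ within some fixed relative error is NP-hard, even with no shocks and two outcomes per draw.*

*Proof.* (i) Replace each node $i\ne d$ by copies $(i,k)$, $k\in\mathbb Z_L$. Let link $(i,j)$ lead from $(i,k)$ to $(j,k+1)$, or to $d$ if $j=d$. Every return takes at least $L$ steps, so model $L$ makes a new draw at every visit and has value $-\infty$. In model $\infty$, the expected cost is at least minus the sum of $\mathbb EY_i$ over all copies.

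(ii) and (iii) Take a digraph on $m$ nodes with unit link costs. Give each node an exit to $d$ that costs 1 or 5 with equal probability. In model $\infty$, it is optimal to take a cheap exit as soon as one is seen. A deterministic policy then amounts to a fixed walk, at the end of which the user accepts an expensive exit.

Suppose that this walk visits $j$ distinct nodes, with $l_k\ge1$ links between the $k$th and $(k+1)$st. Its expected cost is

$$
1+\sum_{k=1}^{j-1}2^{-k}l_k+4\cdot2^{-j}\ \ge\ 2+2^{1-m}.
$$

Equality holds exactly when the walk is a Hamiltonian path from $o$.

On a ring with $m=L$, this gives $w_\infty=2+2^{1-L}$. Model $L$ always redraws there, so $w_L=\frac12+\frac12\min(5,1+w_L)$, and $w_L=2$. This proves (ii).

The Hamiltonian cycle problem is NP-complete on cubic graphs (Garey et al., 1976). Replace each edge by two opposite links, and split one node into an origin and a copy that receives its incoming links. Adding the exits proves (iii).

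(iv) Take a travelling salesman instance on $m$ nodes with distances 1 and 2. Add an origin with unit links to all nodes. Fix $\alpha\in(0,1)$ and put $p=\alpha/m$. Give each of the $m$ nodes an exit that costs 1 with probability $p$, and $1+2/p$ otherwise.

Revisits are useless by the triangle inequality. Trying one more node costs at most 2 and saves 2 in expected exit cost, so there is no gain in giving up early. Hence

$$
w_\infty=2+\frac2p(1-p)^m+\min_{v_1,\dots,v_m}\sum_{k=1}^{m-1}(1-p)^k\,t_{v_kv_{k+1}}\le\frac{6m}\alpha,
$$

where the minimum is over orderings of the nodes.

All weights $(1-p)^k$ lie in $[1-\alpha,1]$. An estimate of $w_\infty$ with relative error $\alpha^2$ therefore determines the optimal tour length, which is at least $m$, within $8\alpha m+2$. For a small fixed $\alpha$, this is NP-hard (Papadimitriou and Yannakakis, 1993; Arora et al., 1998). ∎

## 6 Traffic Equilibrium

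Let $h_o^d$ be the demand of OD pair $(o,d)$, and let $t_{ij}=\tau_{ij}(f_{ij})$, where $\tau_{ij}$ is continuous and strictly increasing. As in the Markovian traffic equilibrium, each user has her own draws. Their laws and the delay functions do not depend on the flows.

An *$L$-equilibrium* is a vector $f$ of expected link flows generated by policies that are optimal in model $L$ at costs $\tau(f)$. Write $V_L(t)=\sum_{o,d}h_o^d\,w_L^d(o;t)$ for the total expected cost.

**Theorem 2.** *Suppose that A1 with $y=0$ and A2 hold for every destination at the free-flow costs $t^0=\tau(0)$, with common $\delta$ and $\sigma$. Let $c,C$ be as in Theorem 1.*

*(i) For every $L\le\infty$, there is a unique $L$-equilibrium $f^L$.*

*(ii) For finite $L$, the flow $f^L$ is generated in model $\infty$ by policies whose costs at $t^L=\tau(f^L)$ are within a factor $1+Ce^{-cL}$ of optimal.*

*(iii) The flows $f^L$ converge to $f^\infty$, and*

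$$
(f^L-f^\infty)\cdot(t^L-t^\infty)\le Ce^{-cL}\big(V_\infty(t^L)+V_\infty(t^\infty)\big).
$$

*Proof.* The assumptions remain valid for all $t\ge t^0$. Let $\chi$ be the shortest distance from the current node to $d$ for the lengths $t-t^0$. Every policy costs at least $\chi+\delta\,\mathbb ET$. Following a simple path that attains $\chi$ costs at most $\chi+n(\max t^0_{ij}+2\sigma)$. Thus optimal flows are bounded uniformly in $t$ and $L$, and state values are continuous in $t$.

For a given state and mark, the optimal link choice probabilities are the supergradients of $z\mapsto\mathbb E\min_j(z_j-\epsilon_{ij})$ at the current costs-to-go, with $\epsilon=0$ if there is no draw. They form a nonempty compact set with closed graph in $t$. The corresponding policies reach $d$ from every state, so their flows are continuous in these probabilities.

Map $f$ to the convex hull of the resulting total flows at costs $\tau(f)$. This map is bounded and has a closed graph, so Kakutani's theorem gives a fixed point. Convex combinations are realized by randomizing at the origin. Hence the fixed point is an equilibrium.

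Let $f,f'$ be equilibria of models $L,L'$, with costs $t,t'$. Evaluating the policies that generate $f$ at costs $t'$ gives $V_L(t')\le V_L(t)+f\cdot(t'-t)$. Adding the symmetric inequality yields

$$
(f-f')\cdot(t-t')\le[V_L(t)-V_{L'}(t)]+[V_{L'}(t')-V_L(t')].
$$

For $L=L'$, strict monotonicity gives uniqueness. For $L'=\infty$, Theorem 1(i) gives the bound in (iii). Its right side tends to zero because the flows are bounded, so every limit point of $f^L$ equals $f^\infty$. Statement (ii) follows from Theorem 1(iii). ∎

## 7 Conclusion

The restricted parameter space was introduced to keep Markovian assignment well behaved. With a positive margin and a uniform bound on the noise, it also allows the Markovian assumption to be removed. Memory of order $\log(1/\gamma)$ reproduces the expected cost under unlimited memory within relative error $\gamma$, on a network of any size. For bounded degrees and scenario counts, this gives a fully polynomial approximation scheme for routing without reset.

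Two limitations remain. Our constants depend on $\kappa$ through iterated exponentials, so the proof does not recommend a memory length for practice. The persistent delays must also be bounded, which excludes blocked roads. Finding the true dependence on $\kappa$ and allowing unbounded persistent delays are topics for future research.
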